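# Active Learning with Robust Local Covers

Claude

*Autonomous unpublished manuscript*

We study agnostic active learning of a finite class when the distribution of unlabeled data is known. The main theorem of *Active Learning with Covers* [ALC 14] bounds the number of labels, after an initial phase, by

$$\mathcal O\Big(\theta\,\frac{\nu+\gamma}{\gamma^2}\,\log\frac1\gamma\,\Big(d+\log\frac1\delta\Big)\Big).\tag{1}$$

Here $\nu$ is the best error in the class, $\gamma$ the target excess error, $\delta$ the failure probability, $\theta$ the disagreement coefficient, and $d$ the log covering number of the nearly optimal hypotheses. That paper also asks for a lower bound in terms of local covers.

We first reduce the leading term to $\mathcal O(\nu^2\gamma^{-2}(d+\log\frac1\delta))$. Our main result then replaces $\nu^2d/\gamma^2$, at the cost of logarithmic factors, by a covering quantity that can be polynomially smaller.

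Besides returning a good hypothesis, our algorithm estimates the excess error of every hypothesis. For that task we prove it locally minimax optimal on every instance, up to a factor $\operatorname{polylog}(1/\gamma)\log(1/\delta)$ and an additive term $\widetilde{\mathcal O}(\theta d(\nu+\gamma)/\gamma)$. The factor does not depend on the size of the class, its VC dimension, or $\theta$. For the easier task of returning one good hypothesis, our lower bound is weaker and does not always match.

## 1 Definitions

**Data and labels:** Examples are drawn from a distribution $\mathcal D$ on $\mathcal X$. A query at $x$ returns a fresh label $y\in\{-1,+1\}$, equal to $+1$ with probability $\eta(x)$. The function $\eta$ is arbitrary. A *region* is a measurable subset of $\mathcal X$.

**Hypothesis class:** $\mathcal H$ is a finite set of $\pm1$-valued classifiers. We write $\operatorname{err}(h)$ for the error under $\eta$, and $\operatorname{err}_{\eta'}(h)$ for the error under another $\eta'$. Fix a minimizer $h^*$ and set

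$$\nu=\operatorname{err}(h^*),\qquad \mathcal E(h)=\operatorname{err}(h)-\nu,\qquad \mathcal H_\epsilon=\{h:\mathcal E(h)\le\epsilon\}.$$

$DIS(V)$ is the region where the members of $V$ are not unanimous.

**Covers and packings:** For a region $B$ let $\rho_B(h,h')=\mathcal D(B\cap\{h\ne h'\})$, and let $\rho=\rho_{\mathcal X}$. Then

$$|\operatorname{err}(h)-\operatorname{err}(h')|\le\rho(h,h')\le\operatorname{err}(h)+\operatorname{err}(h').$$

$\mathcal N(r,V)$ is the least number of closed $\rho$-balls of radius $r$, centered in $\mathcal H$, that cover $V$. $\mathcal P(r,V,B)$ is the largest size of a subset of $V$ whose pairwise $\rho_B$-distances exceed $r$. A largest such subset is an $r$-cover of $V$ in $\rho_B$.

**Goal:** Fix $\gamma\in(0,\frac14]$, $\delta\in(0,\frac12]$ and a constant $\kappa\in(0,\frac14]$. A *$\gamma$-profile* is a function $\widehat{\mathcal E}$ such that

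$$|\widehat{\mathcal E}(h)-\mathcal E(h)|\le\kappa(\mathcal E(h)+\gamma)\qquad\text{for all }h\in\mathcal H.$$

Our algorithm returns both a member of $\mathcal H_\gamma$ and a $\gamma$-profile. The letter $c$ denotes positive constants that depend only on $\kappa$ and may change from line to line.

**Complexity parameters:** Let $L=\lceil\log_2(2/\gamma)\rceil$ and

$$d=\sup_{\epsilon\ge\gamma}\ln\big(2\mathcal N(\kappa\epsilon/16,\mathcal H_\epsilon)\big),\qquad \tau=1+\sup_{\epsilon\ge\gamma}\frac{\mathcal D(DIS(\mathcal H_\epsilon))}{\epsilon}.$$

The assumption in [ALC 14] concerns $\epsilon/64$-covers of random version spaces contained in $\mathcal H_\epsilon$. With $\kappa=1/4$, our $d$ is its algorithm-independent counterpart.

The quantity $\tau$ is a capacity function as in [Koltchinskii 10]. With $\theta=\sup_{r>0}\mathcal D(DIS\{h:\rho(h,h^*)\le r\})/r$, it satisfies

$$\tau\le1+\frac{\min\{1,\ \theta(2\nu+\gamma)\}}{\gamma}.\tag{2}$$

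### 1.1 Role of Unlabeled Data

As in [ALC 14], only labels are charged. We use three conventions.

1. **Known marginal.** The algorithm knows $\mathcal D$. It can sample from any bounded density with respect to $\mathcal D$, by rejection. It is not told $\nu$, $\theta$, $\tau$ or $d$.
2. **Free computation.** We make no claim about running time.
3. **No atoms.** We take $\mathcal D$ to be non-atomic, tagging each example with an independent uniform number if necessary. Lower bounds on the tagged space apply to the original one, because a learner for the original space can be run by querying at random tags.

## 2 Active Learning with Local Covers

### 2.1 Outline and Motivation

Bounds in the style of [Dasgupta, Hsu, Monteleoni 07] have a leading term proportional to $\theta\nu^2/\gamma^2$. [Hanneke 25] removed the factor $\theta$. For VC dimension $d_{\rm VC}$ and star number $\mathfrak s$, his improper learner uses

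$$\mathcal O\big(\nu^2\gamma^{-2}(d_{\rm VC}+\log(1/\delta))\big)+\widetilde{\mathcal O}\big(d_{\rm VC}\min\{\mathfrak s,1/\gamma\}\big)$$

labels. The first term is optimal in the worst case [Kääriäinen 06; Beygelzimer, Dasgupta, Langford 09].

Two other results adapt to the instance. [Katz-Samuels, Zhang, Jain, Jamieson 21] use a Gaussian width under the best sampling distribution, which does not take label variance into account. [Price, Zhou 23] come within a factor $\mathcal O(\log|\mathcal H|)$ of the best learner for the given marginal when $\gamma\gtrsim\nu$, allowing constant changes in $\nu$ and $\gamma$. That factor is itself of the order of a dimension.

We keep the epochs and covers of [ALC 14] and change the sampling within an epoch.

- Theorem 3 obtains Hanneke's leading term with a proper learner and with $d$ in place of $d_{\rm VC}$.
- Theorem 6 refines this, up to logarithms. It charges only for entropy that lies in a region which may be noisy, and that survives the deletion of any half of that region.
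- Theorem 9 shows that, up to logarithms and a multiple of $\tau d$, every adaptive method for computing a profile must pay this charge.

Always $d=\mathcal O(1+d_{\rm VC}\log(1/\gamma))$ [Haussler 95]. Conversely, a tight cluster of bad hypotheses can make $d_{\rm VC}$ arbitrarily large while $d$ stays bounded. Hanneke's bound can still be the smaller one, through logarithmic factors or through its star-number term.

The idea of assembling noisy regions from disagreement sets, which underlies Lemma 1, comes from [Hanneke 25]. Its logarithmic potential is the one used for log-optimal portfolios [Cover, Thomas 06]. We also use importance weighting [Beygelzimer, Dasgupta, Langford 09], Dudley's chaining, and the passage from global to local packings [Yang, Barron 99]. Fano-type lower bounds for active learning appear in [Raginsky, Rakhlin 11].

### 2.2 Preliminaries

We use Bernstein's inequality in the following form. If $n$ i.i.d. variables have absolute value at most $M$ and second moment at most $v$, then w.p. $\ge1-2e^{-t}$ their average is within $\sqrt{2vt/n}+2Mt/n$ of its mean.

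For any classifier $f$, define the measure $u_f(S)=\Pr(x\in S,\ y\ne f(x))$. For every classifier $w$,

$$\Pr(x\in S,\ w(x)\ne y)=\mathcal D(S\cap\{w\ne f\})+\int_S wf\,du_f.\tag{3}$$

Only the last term requires labels. The following lemma locates $u_f$ approximately, at a cost nearly linear in $1/\epsilon$.

For a multiset $\mathcal S$ of regions, let $n_{\mathcal S}(x)$ count the members containing $x$. Multiset union is written $+$.

**Lemma 1.** *Let $\gamma\le\epsilon\le1$. Fix a region $B$, a classifier $f$, and a nonempty finite family $\mathcal T$ of regions with prices $\pi(T)\ge\epsilon$, extended additively to multisets. Let $\varphi(n)$ be $\min\{n,1\}$ or $\ln(1+n)$, and put $F(\mathcal S)=\int_B\varphi(n_{\mathcal S})\,du_f$.*

*With $cL^4(1+\mathcal D(B)/\epsilon)\ln(L|\mathcal T|/\delta)$ labels one can find a multiset $\mathcal S$ from $\mathcal T$ such that, w.p. $\ge1-\delta$,*

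$$\pi(\mathcal S)\le u_f(B),\qquad F(\mathcal S+T)-F(\mathcal S)\le6\pi(T)\quad\text{for all }T\in\mathcal T.$$

*Proof.* Assume $\mathcal D(B)>0$, since otherwise $\mathcal S=\emptyset$ works. Put $\beta=1/(20L)$, $\alpha_t=4+t/L$ and $\mathcal R_1=\emptyset$.

In round $t=1,\dots,L$, label $n$ fresh examples from $\mathcal D$ conditioned on $B$. Let $\hat u$ put mass $\mathcal D(B)/n$ on each example with $y\ne f(x)$, and define $\hat F$ from $\hat u$. Choose $\mathcal S_t$ to maximize

$$\hat F(\mathcal R_t+\mathcal S)-\alpha_t\pi(\mathcal S).$$

A maximizer exists because $\varphi$ is sublinear. Set $\mathcal R_{t+1}=\mathcal R_t+\mathcal S_t$ and $\pi_t=\pi(\mathcal S_t)$. The output is $\mathcal R_{L+1}$.

Removing one member $T$ of $\mathcal S_t$ lowers $\hat F$ by at least $\alpha_t\pi(T)$. Summing over the members, and using $k(\varphi(k)-\varphi(k-1))\le1$ for $k\geq 1$, gives

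$$4\pi_t\le\hat u(B)\le1.\tag{4}$$

In particular $|\mathcal S_t|\le1/\epsilon$.

Write $G(\mathcal S\mid\mathcal R)=F(\mathcal R+\mathcal S)-F(\mathcal R)$. Condition on the earlier rounds, and consider $G=G(\mathcal S\mid\mathcal R_t+\mathcal S')$ with $|\mathcal S|,|\mathcal S'|\le1/\epsilon$. Its empirical version $\hat G$ averages variables in $[0,L\mathcal D(B)]$ with second moment at most $L\mathcal D(B)G$.

There are at most $(2|\mathcal T|)^j$ pairs $(\mathcal S,\mathcal S')$ of total size $j\geq1$. Apply Bernstein's inequality to each, with exponent $j\ln(16L|\mathcal T|/\delta)$. If $n\ge cL^3(1+\mathcal D(B)/\epsilon)\ln(L|\mathcal T|/\delta)$, then w.p. $\ge1-\delta/(2L)$ all pairs satisfy $|\hat G-G|\le\frac\beta2(G+j\epsilon)$. Hence

$$|\hat G-G|\le\beta\big(\hat G+\pi(\mathcal S)+\pi(\mathcal S')\big).\tag{5}$$

Also $\hat u(B)\le2u_f(B)+\epsilon$ in round 1, w.p. $\ge1-\delta/2$. Assume all these events.

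By maximality, the empirical gain of $\mathcal S_t$ is at least $\alpha_t\pi_t$, and the empirical gain of any further $\mathcal S$ is at most $\alpha_t\pi(\mathcal S)$. Since $\alpha_t\le5$, (5) gives, for $|\mathcal S|\le1/\epsilon$,

$$G(\mathcal S_t\mid\mathcal R_t)\ge(\alpha_t-6\beta)\pi_t,\qquad G(\mathcal S\mid\mathcal R_{t+1})\le(\alpha_t+6\beta)\pi(\mathcal S)+\beta\pi_t.\tag{6}$$

Combine the first inequality for round $t+1$ with the second for $\mathcal S=\mathcal S_{t+1}$. As $\alpha_{t+1}-\alpha_t=20\beta$, we obtain $\pi_{t+1}\le\pi_t/8$. So $\pi_L<\epsilon$, which forces $\pi_L=0$. The second inequality in (6), at $t=L$, now proves the second claim.

If $\pi_1>0$, then $\epsilon\le\pi_1$ and (4) gives $3\pi_1\le2u_f(B)$. In either case $\sum_t\pi_t\le\frac87\pi_1\le u_f(B)$. ∎

### 2.3 Analysis: Generalization Error

**Algorithm 1: Profile estimation with covers**

Let $V_0=\mathcal H$, and let $I$ be the least $i\ge0$ with $2^{-i}\le4\gamma$. For $i=0,\dots,I$, put $\epsilon=2^{-i}$ and do the following.

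1. Let $W$ be a minimum $(\kappa\epsilon/16)$-cover of $V_i$, and fix $w_0\in W$.
2. Estimate $\operatorname{err}(w)-\operatorname{err}(w_0)$ to within $\kappa\epsilon/16$, for all $w\in W$.
3. Give each $h\in V_i$ the estimate of its nearest $w\in W$, and subtract the minimum of these values over $V_i$. Store the result as $\widehat{\mathcal E}(h)$.
4. Set $V_{i+1}=\{h\in V_i:\widehat{\mathcal E}(h)\le3\epsilon/8\}$.

Return $\widehat{\mathcal E}$ and some $\hat h\in V_I$ with $\widehat{\mathcal E}(\hat h)=0$.

There are at most $L$ epochs, and each has $\epsilon>2\gamma$. Sections 2.4 and 2.5 give two implementations of Step 2.

**Lemma 2.** *Suppose Step 2 has succeeded in all epochs before $i$, and let $\epsilon=2^{-i}$. Then:*

- *$\mathcal H_{\epsilon/2}\subseteq V_i\subseteq\mathcal H_\epsilon$;*
- *$W\subseteq\mathcal H_{2\epsilon}$ and $\ln(2|W|)\le d$;*
- *$|\widehat{\mathcal E}(h)-\mathcal E(h)|\le\kappa\mathcal E(h)$ for every $h\notin V_i$.*

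*If Step 2 always succeeds, then $\widehat{\mathcal E}$ is a $\gamma$-profile and $\hat h\in\mathcal H_\gamma$.*

*Proof.* The first item holds for $i=0$. It implies the second, because every center of a minimum cover lies within $\kappa\epsilon/16$ of $V_i$.

Suppose the first item holds in epoch $i$ and Step 2 succeeds there. Before the subtraction, the value given to $h$ is within $\kappa\epsilon/8$ of $\operatorname{err}(h)-\operatorname{err}(w_0)$. Since $h^*\in V_i$, the stored value is within $\kappa\epsilon/4\le\epsilon/16$ of $\mathcal E(h)$.

This gives $\mathcal H_{\epsilon/4}\subseteq V_{i+1}\subseteq\mathcal H_{\epsilon/2}$. A discarded $h$ has $\mathcal E(h)>\epsilon/4$, which proves the third item. In the last epoch $\kappa\epsilon/4\le\kappa\gamma$, which proves the final claims. ∎

### 2.4 Analysis: Label Complexity

**Theorem 3.** *For every finite $\mathcal H$, known $\mathcal D$ and arbitrary $\eta$, Step 2 can be implemented so that, w.p. $\ge1-\delta$, Algorithm 1 returns a member of $\mathcal H_\gamma$ and a $\gamma$-profile using at most*

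$$c\Big(\frac{\nu^2}{\gamma^2}+L^6\tau\Big)\Big(d+\ln\frac1\delta\Big)$$

*labels in total.*

*Proof.* Give epoch $i$ the failure probability $\delta_i=\delta2^{i-I-1}$. Let $T_w=\{w\ne w_0\}$ and $u=u_{w_0}$. By (3),

$$\operatorname{err}(w)-\operatorname{err}(w_0)=\mathcal D(T_w)-2u(T_w).$$

Put $B=DIS(W)$. If $\mathcal D(B)=0$ there is nothing to estimate. Otherwise apply Lemma 1 to the sets $T_w$, with all prices $\epsilon$, with $\varphi(n)=\ln(1+n)$, and with failure probability $\delta_i/2$.

Let $q=1+n_{\mathcal S}$ and $Z=\int_Bq\,d\mathcal D$. By Lemma 2, $u(B)\le\nu+2\epsilon$ and $\mathcal D(T_w)\le2(\nu+2\epsilon)$. Since $|\mathcal S|\le u(B)/\epsilon$ and $\ln(1+1/q)\ge1/(2q)$,

$$Z\le2\epsilon\tau+\frac{2(\nu+2\epsilon)^2}{\epsilon},\qquad\int_{T_w}\frac{du}{q}\le12\epsilon.$$

Now sample $x$ with density $q\mathbf 1_B/Z$ and query its label. The variable $Z\,\mathbf 1\{x\in T_w,\ y\ne w_0(x)\}/q(x)$ has mean $u(T_w)$. It is at most $Z$, and its second moment is at most $12Z\epsilon$. By Bernstein's inequality and a union bound, $c(1+Z/\epsilon)\ln(2|W|/\delta_i)$ labels complete Step 2.

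Including Lemma 1, the epoch costs at most

$$c\,\nu^2\epsilon^{-2}\big(d+\ln(1/\delta)+I-i\big)+cL^5\tau\big(d+\ln(1/\delta)\big).$$

Sum over the epochs, using $\epsilon\ge2^{I-i}\gamma$. ∎

Unless all hypotheses agree almost everywhere, $\theta\ge1$. By (2), Theorem 3 with $\kappa=1/4$ is therefore never worse than (1) by more than a constant. It also counts the initial epochs, and $\theta$ no longer multiplies $\gamma^{-2}$.

### 2.5 Generalizing the Local Covering Number

Theorem 3 multiplies the total noise, the largest distance and the total entropy. These may come from unrelated parts of $\mathcal X$. We now define a quantity that counts them only where they occur together.

Adding a function $\xi$ to $\eta$ changes $\operatorname{err}(h)$ by $-\int h\xi\,d\mathcal D$. Define a seminorm and a neighborhood of $\eta$ by

$$\|\xi\|_\epsilon=\max_{h\in\mathcal H}\frac{|\int(h-h^*)\xi\,d\mathcal D|}{\mathcal E(h)+\epsilon},$$

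$$\mathcal U_\epsilon=\big\{\eta':\mathcal X\to[0,1]\ :\ \|\eta'-\eta\|_\epsilon\le\tfrac12,\ \operatorname{err}_{\eta'}(h^*)\le2(\nu+\epsilon)\big\}.$$

Members of $\mathcal U_\epsilon$ give every hypothesis the same excess error as $\eta$ does, up to a constant factor and an additive $\epsilon$.

Call $(A,s)$ *admissible at scale $\epsilon$* if $A\subseteq DIS(\mathcal H_\epsilon)$, $0<s\le\frac12$, and some $\eta'\in\mathcal U_\epsilon$ satisfies $s\le\eta'\le1-s$ on $A$. Such a pair has

$$s\mathcal D(A)\le2(\nu+\epsilon).\tag{7}$$

Put

$$\Phi_\epsilon(B,V)=\max_{r\in\{\epsilon,2\epsilon,4\epsilon,\dots\}}r\ln\mathcal P(r,V,B).$$

The **robust local complexity** is

$$\mathsf C(\epsilon)=\frac1{\epsilon^2}\ \sup_{(A,s)\text{ admissible}}\ s\,\mathcal D(A)\min_{\substack{B\subseteq A\\ \mathcal D(B)\ge\mathcal D(A)/2}}\Phi_\epsilon(B,\mathcal H_\epsilon).$$

The minimum exists because $\Phi_\epsilon$ takes finitely many values.

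For $r\ge\epsilon\ge\gamma$ we have $\ln\mathcal P(r,\mathcal H_\epsilon,B)\le d$, and this logarithm vanishes once $r\ge2(\nu+\epsilon)$. With (7), this gives

$$\mathsf C(\epsilon)\le4(\nu+\epsilon)^2d/\epsilon^2.\tag{8}$$

The second implementation of Step 2 removes pieces from $DIS(W)$ one at a time and estimates the contribution of each piece separately. The next two lemmas concern an epoch in which the conclusions of Lemma 2 hold. In both, $\delta'\le1/L$ is a failure probability.

**Lemma 4.** *Let $R\subseteq DIS(W)$ have positive mass. With $cL^5\tau d\ln(1/\delta')$ labels one can find regions $B'\subseteq B\subseteq R$, a classifier $f$ and a number $s\le1$ such that, w.p. $\ge1-L\delta'$:*

- *(a) $\mathcal D(B')\ge\mathcal D(R)/(4L)$;*
- *(b) $u_f(B'\cap\{w\ne w'\})\le96Ls\,\rho_B(w,w')+6\epsilon$ for all $w,w'\in W$;*
- *(c) $s\,\mathcal D(B)\,\Phi_{2\epsilon}(B,W)\le\epsilon^2\big(64\,\mathsf C(2\epsilon)+2\tau d\big)$.*

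*Proof.* Put $e(h)=2\epsilon$ for $h\in V_i$, and $e(h)=2\widehat{\mathcal E}(h)+2\epsilon$ otherwise. By Lemma 2,

$$|\operatorname{err}(h)-\operatorname{err}(w_0)|\le e(h)\le3\mathcal E(h)+2\epsilon.$$

**Construction.** Try the guesses $\bar\nu=\epsilon,2\epsilon,\dots,1$ in order. For a given guess, let $\mathcal F$ be the set of $\eta':\mathcal X\to[0,1]$ that are constant on the cells of the finite partition generated by $\mathcal H$ and $R$, and that satisfy

$$\operatorname{err}_{\eta'}(w_0)\le\bar\nu,\qquad|\operatorname{err}_{\eta'}(h)-\operatorname{err}_{\eta'}(w_0)|\le e(h)\quad\text{for all }h\in\mathcal H.$$

This set is compact and convex. If it is empty, go to the next guess. Otherwise let $\eta_0\in\mathcal F$ maximize

$$\int_R\big[\ln(\eta'+\epsilon)+\ln(1-\eta'+\epsilon)\big]\,d\mathcal D.$$

Let $f$ be the more likely label under $\eta_0$, and let $v=\min\{\eta_0,1-\eta_0\}$. The sets $\{s\le v+\epsilon<2s\}$, for $s=\epsilon,2\epsilon,\dots,1$, split $R$ into at most $L$ parts. Let $A$ be the heaviest part and $s$ its level. Choose $B\subseteq A$ with $\mathcal D(B)\ge\mathcal D(A)/2$ to minimize $\Phi_{2\epsilon}(B,W)$.

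Apply Lemma 1 on $B$ with $\varphi(n)=\min\{n,1\}$, the sets $T=\{w\ne w'\}$ for $w,w'\in W$, and the prices

$$\pi(T)=16Ls\,\mathcal D(T\cap B)+\epsilon.$$

Let $B'$ be $B$ minus the selected sets. Accept the guess if $\mathcal D(B')\ge\mathcal D(A)/4$.

There are at most $L$ calls to Lemma 1, which gives the stated cost and failure probability. Assume they all succeed. Then any accepted guess satisfies (a) and (b).

**Every guess $\bar\nu\ge\operatorname{err}(w_0)$ is accepted.** For such a guess, the cellwise average of $\eta$ lies in $\mathcal F$. The derivative of the objective at $\eta_0$ in its direction is nonpositive, so

$$\int_R\Big[\frac{\eta+\epsilon}{\eta_0+\epsilon}+\frac{1-\eta+\epsilon}{1-\eta_0+\epsilon}\Big]d\mathcal D\le2\mathcal D(R).$$

In particular $\int_R(v+\epsilon)^{-1}du_f\le2\mathcal D(R)$. Hence $u_f(A)\le4s\mathcal D(R)\le4Ls\mathcal D(A)$. By Lemma 1, the mass removed from $B$ is at most $u_f(B)/(16Ls)\le\mathcal D(A)/4$, as required.

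The first accepted guess therefore has $\bar\nu\le2(\nu+2\epsilon)$.

**Proof of (c).** If $s=\epsilon$, use $\Phi_{2\epsilon}(B,W)\le d$ and $\mathcal D(B)\le2\epsilon\tau$.

Otherwise $v\ge s/2$ on $A$. The constraints defining $\mathcal F$ give

$$|\operatorname{err}_{\eta_0}(h)-\operatorname{err}_{\eta_0}(h^*)|\le3\mathcal E(h)+4\epsilon,\qquad\operatorname{err}_{\eta_0}(h^*)\le\bar\nu+2\epsilon\le3(\nu+2\epsilon).$$

The first bound implies $\|\eta_0-\eta\|_{2\epsilon}\le4$. So $\frac78\eta+\frac18\eta_0$ belongs to $\mathcal U_{2\epsilon}$, and it shows that $(A,s/16)$ is admissible at scale $2\epsilon$. Since $W\subseteq\mathcal H_{2\epsilon}$, (c) follows from the choice of $B$ and the definition of $\mathsf C$. ∎

**Lemma 5.** *Suppose (a)–(c) hold, and let $K\ge1$. With*

$$cK^2L^3\big(\mathsf C(2\epsilon)+\tau d\big)\ln(1/\delta')$$

*labels one can estimate the contribution of $B'$ to $\operatorname{err}(w)-\operatorname{err}(w_0)$ to within $\kappa\epsilon/(32K)$, for all $w\in W$, w.p. $\ge1-(L+1)\delta'$.*

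*Proof.* Write $b=\mathcal D(B')$, $\Phi=\Phi_{2\epsilon}(B,W)$, $d_W=\ln(2|W|)$ and $\Lambda=\ln(1/\delta')$. By (3), it suffices to estimate the integrals $\int_{B'}(w-w_0)f\,du_f$. We use their empirical versions on $n$ fresh examples from $B'$.

For a pair $w,w'$, the corresponding variable is $b(w-w')f\,\mathbf 1\{y\ne f\}$. It is bounded by $2b$ and has second moment $4b\,u_f(B'\cap\{w\ne w'\})$.

For $r=2\epsilon,4\epsilon,\dots$, take a largest $r$-packing $P_r$ of $W$ in $\rho_B$, and stop at the first singleton. Link each $w\in W$ to a nearest member of $P_{2\epsilon}$, and each member of $P_r$ to a nearest member of $P_{2r}$. Every $w$ reaches the singleton in at most $L+1$ links.

The initial links number at most $|W|$ and have length at most $2\epsilon$. The links out of $P_r$ number $|P_r|\ge2$ and have length at most $2r$, and $r\ln(2|P_r|)\le2\Phi$.

Apply (b), Bernstein's inequality, and a union bound with failure probability $\delta'$ on each level. Every link is then estimated with error at most

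$$c\sqrt{\frac{bL\Lambda(s\Phi+\epsilon d_W)}{n}}+\frac{cb\Lambda d_W}{n}.$$

The errors add along the chains from $w$ and from $w_0$. So it suffices to take

$$n=\big\lceil cK^2L^3\Lambda\,b\,(s\Phi+\epsilon d_W)/\epsilon^2\big\rceil,$$

which the algorithm can compute. Now use (c) and $b\le2\epsilon\tau$. ∎

**Theorem 6.** *For every finite $\mathcal H$, known $\mathcal D$ and arbitrary $\eta$, Step 2 can be implemented so that, w.p. $\ge1-\delta$, Algorithm 1 returns a member of $\mathcal H_\gamma$ and a $\gamma$-profile using at most*

$$cL^{11}\Big(\sup_{\epsilon\ge\gamma}\mathsf C(\epsilon)+\tau d\Big)\ln\frac1\delta$$

*labels in total.*

*Proof.* Start with $R=DIS(W)$. While $\mathcal D(R)>\kappa\epsilon/32$, find $B'$ by Lemma 4, estimate its contribution by Lemma 5, and remove it from $R$. By (a), there are at most $K=cL^2$ iterations, and we use this $K$ in Lemma 5.

Add up the estimates. Their total error is at most $\kappa\epsilon/32$. The remaining region contributes at most $\kappa\epsilon/32$ to each error difference, so Step 2 succeeds.

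Finally take $\delta'=\delta/(cL^4)$, and sum the costs and failure probabilities over at most $LK$ iterations. ∎

**An example.** Fix a large integer $k$ and let $\gamma=k^{-3}$. Take three disjoint regions:

- $X_0$ is a single cell of mass $1/(4k)$.
- $X_1$ has $k$ equal cells of total mass $b=k^{-3/2}/4$.
- $X_2$ has $k$ cells, each of mass $1/(4k)$.

A hypothesis chooses any sign on each cell of $X_0\cup X_1$, is positive on exactly one cell of $X_2$, and is negative elsewhere. Then $d=\mathcal O(k)$, $\tau d=\mathcal O(k^4)$, and $\mathcal H$ has diameter $\mathcal O(1/k)$. In particular $\mathsf C(\epsilon)=0$ unless $\epsilon=\mathcal O(1/k)$.

Let $\eta$ be any label distribution with $\nu=\Theta(1/k)$, and let $(A,s)$ be admissible.

- If $\mathcal D(A)\ge2b$, take $B=A\setminus X_1$. Only $2k$ labelings remain, so (7) gives $s\mathcal D(A)\Phi=\mathcal O(k^{-2}\ln k)$.
- Otherwise take $B=A$, which gives $s\mathcal D(A)\Phi=\mathcal O(b^2d)=\mathcal O(k^{-2})$.

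Theorem 6 thus gives $\widetilde{\mathcal O}(k^4)$ labels. The leading term $\nu^2d_{\rm VC}/\gamma^2$ of [Hanneke 25] is $\Omega(k^5)$.

Now suppose the labels are fair coins on $X_0\cup X_1$ and negative elsewhere, so that all hypotheses are tied. Then $\theta$ and $d$ are $\Omega(k)$, and (1) is $\Omega(k^7)$. Under any sampling density $q$, some cell of $X_2$ on which $h^*$ is negative has $\int q^{-1}d\mathcal D=\Omega(1/k)$, by Cauchy–Schwarz. So design-based bounds that ignore label variance are also $\Omega(k^5)$.

## 3 Lower Bounds with Covers

Fix $\epsilon\ge\gamma$ and an admissible pair $(A,s)$ with witness $\eta'$. Write $\|\cdot\|=\|\cdot\|_\epsilon$ and put

$$\eta_0=\tfrac12(\eta+\eta'),\qquad Q=\{\xi:|\xi|\le(s/8)\mathbf 1_A\}.$$

Then $\|\eta_0-\eta\|\le\frac14$, and $s/2\le\eta_0\le1-s/2$ on $A$. We use three facts.

- **(F1)** For $\xi\in Q$, (7) gives $\operatorname{err}_{\eta_0+\xi}(h^*)\le2(\nu+\epsilon)$. If also $\|\xi\|\le\frac14$, then $\eta_0+\xi\in\mathcal U_\epsilon$.
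- **(F2)** Let $\mathbb P_\xi$ be the law of a procedure's transcript under $\eta_0+\xi$, and let $x_t$ be its queries. The divergence between Bernoulli laws with means $p,q$ is at most $(p-q)^2/(q(1-q))$. So for $\xi,\xi'\in Q$ the chain rule gives
$$KL(\mathbb P_\xi\|\mathbb P_{\xi'})\le\frac6s\,\mathbb E_\xi\sum_t\big(\xi(x_t)-\xi'(x_t)\big)^2.$$
- **(F3)** Suppose a uniform variable on $N\ge2$ values can be recovered from an observation with error probability at most $0.02$. By Fano's inequality, their mutual information is at least $0.98\ln N-0.1\ge\frac12\ln N$.

### 3.1 Computing a Profile

Let $m^*(\epsilon)$ be the least $m$ such that some learner with at most $m$ queries returns an $\epsilon$-profile w.p. $\ge2/3$ under every member of $\mathcal U_\epsilon$. The learner may be tailored to $\mathcal H$, $\mathcal D$ and the center $\eta$. It may query arbitrary points adaptively.

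The hard perturbations constructed below need not stay in $\mathcal U_\epsilon$. We first show that a learner for $\mathcal U_\epsilon$ can be made to handle them anyway.

**Lemma 7.** *Let $\kappa\le1/64$. There is a procedure that, for every $\xi\in Q$, makes at most $c\,m^*(\epsilon)$ queries to $\eta_0+\xi$ in expectation and returns $\hat\xi$ with $\|\hat\xi-\xi\|\le\frac14$ w.p. $\ge0.99$.*

*Proof.* Under any $\eta''\in\mathcal U_\epsilon$, no hypothesis beats $h^*$ by more than $\epsilon/2$. So the excess error of $h$ is at most $\frac32\mathcal E(h)+\epsilon$. An $\epsilon$-profile for $\eta''$ therefore determines $\operatorname{err}_{\eta''}(h)-\operatorname{err}_{\eta''}(h^*)$ to within

$$4\kappa(\mathcal E(h)+\epsilon)\le(\mathcal E(h)+\epsilon)/16.\tag{9}$$

Run stages $j=L+2,\dots,1$. We maintain $\hat\xi\in Q$ with $\|\xi-\hat\xi\|\le2^{j-2}$ at the start of stage $j$. Initially $\hat\xi=0$ works.

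In stage $j$, put $p=2^{-j}$ and run the learner defining $m^*(\epsilon)$. Answer each of its queries with a real label w.p. $p$. Otherwise answer $+1$ w.p. $\eta_0-\frac p{1-p}\hat\xi$, which lies in $[0,1]$. The simulated label distribution is $\eta_0+p(\xi-\hat\xi)$, and it belongs to $\mathcal U_\epsilon$ by (F1).

By (9), w.p. $\ge2/3$ the run determines every $\int(h-h^*)\xi\,d\mathcal D$ to within $2^{j-4}(\mathcal E(h)+\epsilon)$. Coordinatewise medians of $cj$ independent runs reduce the failure probability to $2^{-j}/100$. Replace $\hat\xi$ by any member of $Q$ consistent with these estimates, if there is one. On success there is one, and it satisfies $\|\xi-\hat\xi\|\le2^{j-3}$.

The expected number of real queries is at most $\sum_jcj2^{-j}m^*(\epsilon)$. ∎

The next lemma uses the minimum over $B$ in the definition of $\mathsf C$. It produces many packings whose members rarely overlap.

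**Lemma 8.** *Suppose $\Phi_\epsilon(B,\mathcal H_\epsilon)\ge S>0$ for every $B\subseteq A$ with $\mathcal D(B)\ge\mathcal D(A)/2$. Then there are $r\ge\max\{\epsilon,S/d\}$ and $k\ge\mathcal D(A)/(4Lr)$, with regions $B_j\subseteq A$, sets $P_j\subseteq\mathcal H_\epsilon$ and hypotheses $\bar h_j$ for $j\le k$, such that:*

- *(i) the members of $P_j$ have pairwise $\rho_{B_j}$-distances greater than $r$, and $\ln|P_j|\ge S/(2r)$;*
- *(ii) the functions $p_j(x)=\mathbf 1_{B_j}(x)\Pr_{h\sim\mathrm{Unif}(P_j)}(h(x)\ne\bar h_j(x))$ satisfy $\sum_jp_j\le2$ everywhere.*

*Proof.* Given such a $B$, let $r$ attain the maximum in $\Phi_\epsilon(B,\mathcal H_\epsilon)$. Then $S/d\le r<1$, and by maximality

$$\ln\mathcal P(2r,\mathcal H_\epsilon,B)\le\tfrac12\ln\mathcal P(r,\mathcal H_\epsilon,B).$$

Assign each member of a largest $r$-packing to its nearest member of a largest $2r$-packing. Some center $\bar h$ receives a set $P$ with $\ln|P|\ge S/(2r)$, so $|P|\ge2$. All of $P$ lies within $2r$ of $\bar h$, and at most one member lies within $r/2$. The associated function $p$ thus has $r/4\le\int p\,d\mathcal D\le2r$.

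Repeat this construction, starting from $B=A$. Call a point *full at scale $r$* once the functions $p$ built at that scale sum to at least 1 there. At each step, let $B$ consist of the points of $A$ that are full at no scale. Stop when $\mathcal D(B)<\mathcal D(A)/2$.

The sum at each scale never exceeds 2, and there are at most $L$ scales. Each step adds at least $\epsilon/4$ to the total integral, so the process stops. Some scale $r$ then has full points of mass at least $\mathcal D(A)/(2L)$. Keep only the $k$ packings built at that scale. They satisfy $2rk\ge\mathcal D(A)/(2L)$. ∎

**Theorem 9.** *Let $\kappa\le1/64$. For every finite $\mathcal H$, every $\mathcal D$ and $\eta$, and every $\epsilon\ge\gamma$,*

$$\mathsf C(\epsilon)\le cL^2\,m^*(\epsilon)+cL\,\tau d.$$

*Proof.* Let $S$ be the minimum of $\Phi_\epsilon(B,\mathcal H_\epsilon)$ over $B\subseteq A$ with $\mathcal D(B)\ge\mathcal D(A)/2$. We must bound $s\mathcal D(A)S/\epsilon^2$.

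Put $\ell=L+12$. If $S\le32\ell\epsilon d/s$, then $s\mathcal D(A)S/\epsilon^2\le32\ell\tau d$ and we are done. Otherwise apply Lemma 8, which gives $r\ge32\ell\epsilon/s$.

**The perturbation.** Draw independent uniform $h_j\in P_j$. With $\lambda=4\epsilon/r$, set

$$g_j=\mathbf 1_{B_j}\frac{h_j-\bar h_j}2,\qquad n=\sum_j|g_j|,\qquad\xi=\lambda\ell\,\frac{\sum_jg_j}{\max\{n,\ell\}}.$$

Then $|\xi|\le\lambda\ell\le s/8$, so $\xi\in Q$. Let $\xi^{(j)}\in Q$ be given by the same formulas with $g_j$ replaced by 0. This replacement changes the numerator and denominator of the fraction by at most $|g_j|$ each, and the fraction always lies in $[-1,1]$. Hence, at every point,

$$|\xi-\xi^{(j)}|\le\frac{2\lambda\ell|g_j|}{\max\{n,\ell\}},\qquad\sum_j(\xi-\xi^{(j)})^2\le4\lambda^2\ell.\tag{10}$$

**Information available.** Run the procedure of Lemma 7, and write $h_{-j}=(h_i)_{i\ne j}$. Since $\xi^{(j)}$ depends only on $h_{-j}$,

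$$I(h_j;\hat\xi\mid h_{-j})\le\mathbb E\,KL(\mathbb P_\xi\|\mathbb P_{\xi^{(j)}}).$$

By (F2) and (10), wherever the queries are placed,

$$\sum_jI(h_j;\hat\xi\mid h_{-j})\le c\,m^*(\epsilon)\,\lambda^2\ell/s.\tag{11}$$

**Information needed.** Fix $j$, and let $O=\{x:\sum_{i\ne j}|g_i(x)|\ge\ell\}$. This region depends only on $h_{-j}$. Independence and (ii) give $\mathbb E\,2^{n(x)}\le e^2$ for every $x$. So

$$\mathbb E\,\mathcal D(O)\le e^22^{-\ell}\le\gamma/1000\le r/1000,$$

and $\mathcal D(O)\le r/10$ w.p. $\ge0.99$.

Fix a value of $h_{-j}$ with this property. Let $\xi,\xi'$ correspond to distinct values $h,h'$ of $h_j$. Outside $O$ we have $\xi-\xi'=\lambda\mathbf 1_{B_j}(h-h')/2$. Inside $O$, (10) gives $|\xi-\xi'|\le4\lambda$. Therefore

$$\int(h-h')(\xi-\xi')\,d\mathcal D\ge2\lambda r-10\lambda\mathcal D(O)\ge\lambda r=4\epsilon.$$

Since $h,h'\in\mathcal H_\epsilon$, the left side is at most $4\epsilon\|\xi-\xi'\|$. Thus $\|\xi-\xi'\|\ge1$.

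It follows that $h_j$ can be recovered from $(\hat\xi,h_{-j})$ with error probability at most $0.02$. As $h_j$ is independent of $h_{-j}$, (F3) and (i) give $I(h_j;\hat\xi\mid h_{-j})\ge S/(4r)$.

Summing over $j$ and comparing with (11),

$$\frac{\mathcal D(A)}{4Lr}\cdot\frac S{4r}\le c\,m^*(\epsilon)\,\frac{\epsilon^2\ell}{r^2s}.$$

The scale $r$ cancels, leaving $s\mathcal D(A)S/\epsilon^2\le cL^2m^*(\epsilon)$. Take the supremum over admissible pairs. ∎

**Corollary 10.** *Let $\kappa=1/64$. For every finite $\mathcal H$, known $\mathcal D$ and arbitrary $\eta$, w.p. $\ge1-\delta$ the algorithm of Theorem 6 succeeds using at most*

$$cL^{13}\Big(\sup_{\epsilon\ge\gamma}m^*(\epsilon)+\tau d\Big)\ln\frac1\delta$$

*labels. The supremum may be replaced by the minimax number of labels needed to compute a $\gamma$-profile w.p. $\ge2/3$, for this $\mathcal H$ and $\mathcal D$, over all label distributions with best error at most $4\nu$.*

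*Proof.* Combine Theorems 6 and 9. For the last claim, consider two cases. If $\epsilon\le\nu$, every member of $\mathcal U_\epsilon$ has best error at most $4\nu$, and a $\gamma$-profile is an $\epsilon$-profile. If $\epsilon>\nu$, then $\mathsf C(\epsilon)\le16d$ by (8). ∎

### 3.2 Returning One Hypothesis

Local packings also bound the cost of proper learning alone.

**Proposition 11.** *Let $(A,s)$ be admissible at scale $\epsilon$, and let $r\ge32\epsilon/s$. Suppose a learner returns a member of $\mathcal H$ with excess error at most $\epsilon$, w.p. $\ge0.98$, whenever the best error is at most $2(\nu+\epsilon)$. Then its query budget $m$ satisfies*

$$m\ge\frac{s\,r^2}{192\,\epsilon^2}\ln\mathcal P(r,\mathcal H_\epsilon,A).$$

*Proof.* Draw $h$ uniformly from a largest $r$-packing of $\mathcal H_\epsilon$ in $\rho_A$. Put $\lambda=4\epsilon/r$ and $\xi=\lambda h\mathbf 1_A\in Q$. By (F1), the learner must succeed under $\eta_0+\xi$.

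Under $\eta_0$, the excess error of $h$ is at most $2\epsilon$. So for every $h'\in\mathcal H$,

$$\operatorname{err}_{\eta_0+\xi}(h')-\operatorname{err}_{\eta_0+\xi}(h)\ge2\lambda\rho_A(h,h')-2\epsilon.$$

A successful output therefore lies within $3r/8$ of $h$ in $\rho_A$, and so identifies $h$. By (F2) with $\xi'=0$, the transcript carries at most $6m\lambda^2/s$ nats about $h$. Apply (F3). ∎

In the tied instance of Section 2.5, take $A=X_0$, $s=\frac12$, $\epsilon=\gamma$ and $r=1/(8k)$. Proposition 11 gives $\Omega(k^4)$, so on that class Theorem 6 is tight up to logarithms even for returning one hypothesis.

In general, Proposition 11 has the factor $r^2$ where $\mathsf C$ has $r\mathcal D(A)$. We do not close this gap for learners that return a single hypothesis.

## References

- [ALC 14] *Active Learning with Covers.* Manuscript, July 29, 2014.
- A. Beygelzimer, S. Dasgupta, J. Langford. Importance weighted active learning. ICML 2009.
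- T. Cover, J. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.
- S. Dasgupta, D. Hsu, C. Monteleoni. A general agnostic active learning algorithm. NIPS 2007.
- S. Hanneke. Agnostic active learning is always better than passive learning. NeurIPS 2025.
- D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.
- M. Kääriäinen. Active learning in the non-realizable case. ALT 2006.
- J. Katz-Samuels, J. Zhang, L. Jain, K. Jamieson. Improved algorithms for agnostic pool-based active classification. ICML 2021.
- V. Koltchinskii. Rademacher complexities and bounding the excess risk in active learning. *JMLR*, 2010.
- E. Price, Y. Zhou. A competitive algorithm for agnostic active learning. NeurIPS 2023.
- M. Raginsky, A. Rakhlin. Lower bounds for passive and active learning. NIPS 2011.
- Y. Yang, A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.
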